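\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\wow}{wow}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\law}{law}

\title{Finding Stationary Mixed Nash Points of Multi-Player Zero-Sum Games with a Dimension-Free Number of Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary Nash points are the first-order relaxation of mixed Nash equilibria in continuous games. Dou, Yan, Wang and Deng proposed to find them by gradient descent on a local regret functional. Their analysis bounds only the variation of this functional, and the regret itself can stay large. We give an algorithm that drives the regret itself to zero in smooth $N$-player games with bounded, pairwise zero-sum interactions. It needs no convexity, no entropic regularization and no best-response oracle, and its number of gradient queries is independent of the dimension. The proof applies Ramsey's theorem to iterated pushforward representations, and the bound is an iterated tower function of the inverse accuracy. We also show that an enormous bound is unavoidable. With three players, every randomized algorithm needs a tower of exponentials of height $\Omega(\log^{1/3}(1/\varepsilon))$ queries. The dimension-free query complexity of the problem is therefore finite but not elementary.
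\end{abstract}

\section{Introduction}

Mixed Nash equilibrium is the natural solution concept for continuous games with nonconvex costs, since such games often have no pure equilibrium. Computing one is at least as hard as global minimization, so in high dimension one aims for first-order stationarity. For a single player this relaxation works well: gradient descent reaches a gradient of norm $\varepsilon$ in $O(\varepsilon^{-2})$ steps, whatever the dimension. This paper asks whether a dimension-free guarantee survives when several players compete.

Dou, Yan, Wang and Deng \cite{DYWD} represent mixed strategies as pushforward measures, define stationary Nash points (SNPs), and measure the failure of stationarity by a local regret $V$. Their main theorem (Theorem~5 there) states that gradient descent on $V$ converges sublinearly to an SNP. What its proof establishes is that the variation $\delta V$ becomes small. This does not make $V$ small, even for convex costs (Section~\ref{sec:snp}).

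We prove that the regret itself can be made small for pairwise zero-sum games, the usual multi-player extension of min-max problems. Let $L$ bound the smoothness, let $B$ bound the interactions and the initial suboptimality, and put $\kappa=LB/\varepsilon^2$. Define
\[
\tw(0)=\wow(0)=1,\qquad \tw(j+1)=2^{\tw(j)},\qquad \wow(j+1)=\tw(\wow(j)).
\]
Theorem~\ref{thm:upper} shows that a deterministic algorithm finds an $\varepsilon$-SNP with $N\cdot\wow(O(\kappa))$ gradient queries, in every dimension and without convexity. To our knowledge, no dimension-free bound of any size was known for these $N$-player games.

Such a bound has no practical use, and one might hope to replace it by a polynomial or an exponential. Theorem~\ref{thm:lower} rules this out. Three-player games already require $\tw(\Omega(\log^{1/3}\kappa))$ queries, which exceeds every fixed number of iterated exponentials of $\kappa$. The two theorems show that the complexity is finite and non-elementary. We do not determine where it lies between the two bounds.

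\section{Background and Problem Description}

Much of the work on mixed equilibria of continuous games treats two-player zero-sum games, by mirror descent on measures \cite{HLC} or by mean-field dynamics \cite{DJMRB}. The closest work on our class is by Lu and Monmarch\'e \cite{LM}, who prove exponential convergence of a time-averaged mean-field dynamics to the entropy-regularized equilibrium. Wang and Chizat \cite{WC} obtain local rates for Langevin dynamics under a Poincar\'e inequality. These results concern evolutions of measures and do not bound the number of gradient queries independently of the dimension.

For pure strategies, Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH} prove an exponential query lower bound for min-max stationarity on the cube. Polynomial bounds are known under additional regularity \cite{DYZ}, or for weaker solution concepts in which the players are correlated \cite{CDLWZ}.

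Our algorithm enlarges a finite set of strategies, as double oracle methods do \cite{MGB}. Their analysis for infinite games in \cite{HLM,AADDF} uses best responses and excludes large copies of Wald's game, in which the larger of two numbers wins. Smooth games in high dimension contain arbitrarily large copies of this game, and handling them is the main difficulty here.

\subsection{Pairwise Zero-Sum Continuous Games}

Player $i\in[N]$ chooses $x_i\in\R^{n_i}$ and minimizes
\[
f_i(x)=h_i(x_i)+\sum_{j\ne i}f_{ij}(x_i,x_j),\qquad f_{ij}(x_i,x_j)=-f_{ji}(x_j,x_i),
\]
where all functions are $C^1$. Put $h(x)=\sum_i h_i(x_i)$ and $A(x,y)=\sum_{i\ne j}f_{ij}(x_i,y_j)$, so that $A(x,y)=-A(y,x)$. The game belongs to the class $\mathcal G(L,B)$ if
\[
\nabla h\ \text{and every}\ \nabla_1A(\cdot,y)\ \text{are $L$-Lipschitz},\qquad |A|\le B,\qquad h(0)-\inf h\le B.
\]
A query at a profile $x$ returns the values and gradients of the costs at $x$. We count only queries.

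\subsection{Nikaido-Isoda Function}

The total gain from deviating unilaterally from $y$ to $x$ is
\begin{equation}\label{eq:P}
P(x,y)=\sum_i\big(f_i(y)-f_i(x_i,y_{-i})\big)=h(y)-h(x)-A(x,y).
\end{equation}
The Nikaido-Isoda function is $\sup_xP(x,y)$. In our class $P$ is antisymmetric, which is the fact behind the minimax theorem for zero-sum polymatrix games \cite{CCDP}. For a distribution $\nu$ we write $P(x,\nu)=\E_{y\sim\nu}P(x,y)$, and similarly for $A$ and for gradients.

\subsection{Stationary Nash Points and Local Regret}\label{sec:snp}

For independent mixed strategies $\pi=(\pi_1,\dots,\pi_N)$, define the residual
\[
\Res(\pi)=\sum_i\E_{x_i\sim\pi_i}\big\|\E_{x_{-i}\sim\pi_{-i}}\nabla_if_i(x_i,x_{-i})\big\|^2 .
\]
We call $\pi$ an \emph{$\varepsilon$-SNP} if $\Res(\pi)\le\varepsilon^2$. In the notation of \cite{DYWD}, $\Res=\sum_i\|\delta_{g_i}F_i\|^2$. Their local regret $V$ is the total gain from unilateral gradient steps of size $\lambda$. By their Theorem~3, $\frac\lambda2\Res\le V\le\frac{3\lambda}2\Res$ for small $\lambda$; in our class $\lambda\le1/(2L)$ suffices. So bounding $\Res$ is equivalent to bounding $V$.

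Because interactions are pairwise, any distribution $q$ on profiles with marginals $\pi_i$ satisfies
\begin{equation}\label{eq:marg}
\Res(\pi)=\E_{x\sim q}\|\nabla_1P(x,q)\|^2 .
\end{equation}

Descent on $V$ does not always reach an SNP. Give each of two non-interacting players a smooth convex cost on $\R$ that equals $|x_i|$ for $|x_i|\ge1$, and start both at the point $3$. For $\lambda\le1$ we have $\delta V=0$ there, so the iterates never move, although $\Res=2$.

Some restriction on the game is also to be expected. With costs $\frac12\|x_1-F(x_2)\|^2$ and $\frac12\|x_2-x_1\|^2$, the mean of $\pi_1$ at an $\varepsilon$-SNP is a $(1+\mathrm{Lip}\,F)\varepsilon$-approximate fixed point of $F$. General-sum games thus contain Brouwer's problem, whose query complexity is exponential in the dimension \cite{HPV}.

\section{The Gradient Pool Method}

For a profile $x$ and a distribution $\nu$ on profiles, let
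\[
T(x,\nu)=x+\tfrac1{2L}\nabla_1P(x,\nu).
\]
In this step each player descends along the gradient of its cost against $\nu$. Set $k=\lceil70\kappa\rceil$ and $S_0=\{0\}$. For $t=0,1,2,\dots$ do the following.
\begin{enumerate}
\item Evaluate $\nabla_1P(x,y)$ for all $x,y\in S_t$. Each pair takes $N$ queries.
\item If some distribution $q$ on $S_t$ has $\E_{x\sim q}\|\nabla_1P(x,q)\|^2\le\varepsilon^2$, output its marginals and stop.
\item Otherwise obtain $S_{t+1}$ by adding to $S_t$ all points $T(x,\nu)$, where $x\in S_t$ and $\nu$ is the empirical distribution of a $4k^2$-tuple from $S_t$.
\end{enumerate}
Step~2 tests a cubic inequality on a simplex and uses no queries. By \eqref{eq:marg} the output is an $\varepsilon$-SNP. It has finite support, so it is the pushforward of a uniform variable by step functions. It remains to bound the number of rounds.

\section{Theoretical Analysis of the Gradient Pool Method}

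The finite game on $S_t$ has an equilibrium, but newer points may beat it. We therefore spread a small amount of mass over equilibria from many rounds. Ramsey's theorem lets us choose these rounds so that gradient steps keep old points approximately old. This slightly lowers the gain available from any short sequence of gradient steps. We then regard the resulting mixed strategy as a single point of a larger game and repeat.

\subsection{Ladders and Lifts}

Replace each cost by $f_i(\sqrt{B/L}\,x)/B$ and shift $h$ by a constant. This divides $\Res$ by $LB$ and commutes with the algorithm, so we may assume $L=B=1$ and $\inf h=0$.

In this section a \emph{game} is a Euclidean space $H$ with functions $h\ge0$ and $A$ such that $h(0)\le1$, $A$ is antisymmetric, $|A|\le1$, and $\nabla h$ and $\nabla_1A(\cdot,y)$ are $1$-Lipschitz. We define $P$ by the last expression in \eqref{eq:P}, and $T(x,\nu)=x+\frac12\nabla_1P(x,\nu)$. For $g=\nabla_1A(x,y)$ we have $-1\le A(x-g,y)\le1-\|g\|^2/2$, so $\|\nabla_1A\|\le2$.

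A \emph{$\delta$-ladder of length $K$} is a chain of finite sets $0\in S_0\subseteq\dots\subseteq S_K\subset H$ with the following property. For every $t<K$, every $x\in S_t$ and every distribution $\nu$ on $S_t$, some point of $S_{t+1}$ is within $\delta$ of $T(x,\nu)$. The ladder has \emph{gap at most $e$} if some $z\in S_0$ satisfies $P(w,z)\le e$ for all $w\in S_K$.

We will use Maurey's sampling argument: if a random vector has norm at most $2$, then some average of $m$ of its values is within $2/\sqrt m$ of its mean. Indeed, $m$ independent samples have mean squared error at most $4/m$. Hence the pools of the algorithm, continued without stopping, form a $\frac1{2k}$-ladder of any length. Its gap is at most $2$, since $P(w,0)\le2$ for all $w$.

The \emph{lift} of a game over a finite probability space $\Omega$ is the game on $H'=L^2(\Omega;H)$ with
\[
h'(X)=\E_\omega h(X(\omega)),\qquad A'(X,Y)=\E_{\omega,\omega'}A(X(\omega),Y(\omega')),
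\]
where $\omega,\omega'$ are independent. This is the pushforward representation of \cite{DYWD}. Gradients in a lift are computed pointwise, so a lift is again a game, and
\begin{equation}\label{eq:lift}
\nabla_1P'(X,\nu)(\omega)=\nabla_1P\big(X(\omega),\bar\nu\big),\qquad \bar\nu=\E_{Y\sim\nu}\law Y .
\end{equation}
A lift of a lift is a lift over the product space.

\subsection{Reducing the Gap by One Lift}

We first record that vectors with nearly equal inner products have stable averages.

\begin{Lemma}\label{lem:avg}
Let $D\ge2$, and let $(G_u)$ be vectors of norm at most $2$ whose inner products $\langle G_u,G_v\rangle$, $u\ne v$, lie in an interval of length $1/D$. Then their averages over any two sets of $D$ indices are within $5/\sqrt D$ of each other.
\end{Lemma}
\begin{proof}
The difference is $\sum\lambda_uG_u$ with $\sum\lambda_u=0$, $\sum|\lambda_u|\le2$ and $\sum\lambda_u^2\le2/D$. Let $c\in[-4,4]$ be one of the given inner products. Then
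\[
\Big\|\sum_u\lambda_uG_u\Big\|^2=\sum_{u,v}\lambda_u\lambda_v\big(\langle G_u,G_v\rangle-c\big)\le\frac4D+8\cdot\frac2D<\frac{25}D.\qedhere
\]
\end{proof}

We obtain such vectors from Ramsey's theorem, as in the construction of spreading models \cite{BS}. We use the Erd\H os--Rado bound \cite{ER}: for $c,n\ge2$, every $c$-coloring of the triples of a set of size $c^{c^{O(cn)}}$ has a monochromatic subset of size $n$.

\begin{Lemma}\label{lem:lift}
There is an absolute integer constant $C_0$ with the following property. Let $\ell\ge1$ and $D\ge2$ be integers, and let $\alpha\in(0,1)$ be a multiple of $1/D$. Suppose a game has a $\delta$-ladder of length $K=\tw(C_0(\ell+D))$ and gap at most $e$. Then some lift has a $(\delta+6/\sqrt D)$-ladder of length $\ell$ and gap at most
\[
(1-\alpha)e+3\alpha^2,
\]
all of whose points take values in $S_K$.
\end{Lemma}
\begin{proof}
Let $z\in S_0$ certify the gap. Since $P$ is antisymmetric, the minimax theorem gives distributions $a_t$ on $S_t$ with
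\begin{equation}\label{eq:tie}
P(w,a_t)\le0\quad\text{for all }w\in S_t .
\end{equation}
Taking $w=0$ gives $\E_{a_t}h\le2$, and therefore
\begin{equation}\label{eq:three}
P(w,a_t)\le3\quad\text{for all }w\in H .
\end{equation}
Let $\Omega_0$ be a finite probability space carrying random variables $Y_t$ with laws $a_t$.

\emph{Step 1: threads.} A \emph{thread} on $I\subseteq\{0,\dots,K-1\}$ is a family $\xi=(\xi_t)_{t\in I}$ of random variables on $\Omega_0$ such that $\xi_t$ takes values in $S_{t'}$ whenever $t<t'\in I\cup\{K\}$. Its restriction to a subset of $I$ is a thread. We construct index sets $I_0\supseteq\dots\supseteq I_\ell$ and finite families $\T_j$ of threads on $I_j$. Let $I_0=\{0,\dots,K-1\}$, and let $\T_0$ consist of $Y$ and the constant threads $0$ and $z$.

Suppose $I_j$ and $\T_j$ are given. For $\xi,\zeta\in\T_j$ and $t,u\in I_j$, put
\[
G_{\xi\zeta}(t,u)=\big(\omega\mapsto\nabla_1A(\xi_t(\omega),\law\zeta_u)\big)\in L^2(\Omega_0;H).
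\]
This vector has norm at most $2$. Write $G_{\xi\zeta}(t,U)$ for its average over $u\in U$. Color each triple $t_1<t_2<t_3$ of $I_j$ by the list of the integers
\[
\big\lfloor D\langle G_{\xi\zeta}(t_1,t_2),G_{\xi\zeta}(t_1,t_3)\rangle\big\rfloor,\qquad
\big\lfloor D\langle G_{\xi\zeta}(t_3,t_1),G_{\xi\zeta}(t_3,t_2)\rangle\big\rfloor\qquad(\xi,\zeta\in\T_j).
\]
There are at most $(8D+1)^{2|\T_j|^2}$ colors. Let $J_j\subseteq I_j$ be monochromatic; its size is fixed below. By Lemma~\ref{lem:avg},
\begin{equation}\label{eq:swap}
\|G_{\xi\zeta}(t,U)-G_{\xi\zeta}(t,U')\|\le5/\sqrt D
\end{equation}
whenever $t\in J_j$ and $U,U'\subseteq J_j$ are sets of size $D$ lying both above $t$ or both below $t$.

Cut $J_j$ into consecutive groups of size $2D+2$. In increasing order, a group consists of a set $U_j^-(t)$ of size $D$, an element $t$, a set $U_j^+(t)$ of size $D$, and a last element $t^*$. Let $I_{j+1}$ be the set of these elements $t$.

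For each $\xi\in\T_j$ and each $D$-tuple $p$ from $\T_j\times\{-,+\}$, define a new thread $\xi*p$ on $I_{j+1}$ as follows. Let $\nu_{p,t}$ be the average of $\law\zeta_u$ over the entries $(\zeta,\pm)$ of $p$ and over $u\in U_j^\pm(t)$. Both $\xi_t$ and $\nu_{p,t}$ are supported in $S_{t^*}$. So we can choose
\[
(\xi*p)_t(\omega)\in S_{t^*+1}\quad\text{within $\delta$ of}\quad T(\xi_t(\omega),\nu_{p,t}).
\]
Every element of $I_{j+1}\cup\{K\}$ above $t$ is at least $t^*+1$, so $\xi*p$ is a thread. Let $\T_{j+1}$ consist of these threads and the restrictions of those in $\T_j$.

We have $|\T_{j+1}|\le(2|\T_j|)^{D+1}$, so $2|\T_j|\le6^{(D+2)^j}$. The number of colors is thus bounded by a fixed number of exponentials of $\ell+D$, independently of $K$. We require $|I_\ell|=D^2$ and $|J_j|=(2D+2)|I_{j+1}|$. Working backwards with the Erd\H os--Rado bound, each of the $\ell$ stages adds a bounded number of exponentials. Hence $K=\tw(C_0(\ell+D))$ is enough.

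\emph{Step 2: the lifted ladder.} Split $I_\ell$ into consecutive blocks $E_1<\dots<E_D$ of size $D$. Lift over $\Omega=I_\ell\times\Omega_0$, with the uniform distribution on $I_\ell$. For threads $\xi^1,\dots,\xi^D$, define a point of the lift by
\[
[\xi^1,\dots,\xi^D](t,\omega)=\xi^s_t(\omega)\qquad(t\in E_s).
\]
Let $S'_j$ be the set of such points with all $\xi^s\in\T_j$. These sets are finite and nested, contain $0$, and consist of points with values in $S_K$.

Take $j<\ell$, a point $X=[\xi^1,\dots,\xi^D]\in S_j'$, and a distribution $\nu$ of points $[\zeta^1,\dots,\zeta^D]\in S'_j$. Fix a block $E_s$. For $t\in E_s$,
\[
\nabla_1A'(X,\nu)(t,\cdot)=\E_\nu\frac1D\sum_{s'=1}^DG_{\xi^s\zeta^{s'}}(t,E_{s'}).
\]
We change this expression three times, measuring errors in $L^2(E_s\times\Omega_0;H)$ with $E_s$ uniform.
\begin{itemize}
\item Average over $s'\ne s$ only. The error is at most $4/D$.
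\item Replace $E_{s'}$ by $U_j^\pm(t)$, with the sign of $s'-s$. Since $I_\ell\subseteq J_j$, \eqref{eq:swap} bounds the error by $5/\sqrt D$.
\item The expression is now the mean of $G_{\xi^s\zeta}(t,U_j^\pm(t))$ under a distribution of $(\zeta,\pm)$ that does not depend on $t\in E_s$. By sampling, replace this distribution by a $D$-tuple $p_s$. The error is at most $2/\sqrt D$.
\end{itemize}
The result is $\nabla_1A(\xi^s_t(\cdot),\nu_{p_s,t})$, and the total error is at most $11/\sqrt D$. The step size is $\frac12$, so the point $[\xi^1*p_1,\dots,\xi^D*p_D]\in S'_{j+1}$ is within $\delta+6/\sqrt D$ of $T'(X,\nu)$. This proves the ladder property.

\emph{Step 3: the gap.} Let $z'=[z,\dots,z,Y,\dots,Y]\in S_0'$, with $Y$ in the last $\alpha D$ blocks. Call the indices in these blocks \emph{late}. For $W\in S'_\ell$, the number $P'(W,z')$ is the average over $(t,t')\in I_\ell^2$ of
\[
\E_\omega P\big(W(t,\omega),\law z'(t',\cdot)\big).
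\]
If $t'$ is not late, this term is at most $e$. If $t'$ is late and $t$ is not, then $t<t'$, so $W(t,\omega)\in S_{t'}$ and the term is at most $0$ by \eqref{eq:tie}. If both are late, it is at most $3$ by \eqref{eq:three}. Hence $P'(W,z')\le(1-\alpha)e+3\alpha^2$.
\end{proof}

\subsection{Convergence Analysis}

The recursion in Lemma~\ref{lem:lift} has the same form as that of the Frank--Wolfe method, and the usual step sizes solve it.

\begin{Theorem}\label{thm:upper}
Let $\kappa=LB/\varepsilon^2\ge1$. For every game in $\mathcal G(L,B)$, with any number of players and any dimensions, the gradient pool method outputs an $\varepsilon$-SNP after at most $N\cdot\wow(O(\kappa))$ queries. The implied constant is absolute.
\end{Theorem}
\begin{proof}
For $j\ge0$ put
\[
e_j=\frac{12}{j+6},\qquad\alpha_j=\frac2{j+6},\qquad D_j=24(j+6)k^4 .
\]
Then $e_0=2$, $\alpha_jD_j$ is an integer, $6/\sqrt{D_j}\le1/(2k^2)$, and
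\[
(1-\alpha_j)e_j+3\alpha_j^2=\frac{12(j+5)}{(j+6)^2}\le e_{j+1}.
\]
Define $\ell_k=1$ and $\ell_j=\tw(C_0(\ell_{j+1}+D_j))$ for $j<k$. Start from the pools $S_0,\dots,S_{\ell_0}$ and apply Lemma~\ref{lem:lift} $k$ times. We obtain a lift with a $\delta$-ladder of length $1$ and gap at most $12/k$, where $\delta=1/k$. Its points take values in $S_{\ell_0}$.

In this lift, let $z$ certify the gap and put $g=\nabla_1P(z,z)$. Some ladder point $w$ is within $\delta$ of $z+g/2$. Since $P(z,z)=0$ and $\nabla_1P(\cdot,z)$ is $2$-Lipschitz,
\begin{equation}\label{eq:final}
\frac{12}k\ge P(w,z)\ge\langle g,w-z\rangle-\|w-z\|^2\ge\frac{\|g\|^2}4-\delta^2 .
\end{equation}
So $\|g\|^2\le52/k<1/\kappa$. By \eqref{eq:lift}, $\|g\|^2=\E_{x\sim q}\|\nabla_1P(x,q)\|^2$, where $q=\law z$ is a distribution on $S_{\ell_0}$. The algorithm therefore stops by round $\ell_0$.

Finally, $\ell_0\le\wow(O(k))$, and $|S_{t+1}|\le2|S_t|^{4k^2+1}$ gives $\log_2|S_t|\le(4k^2+2)^t$. The number of queries is at most $N|S_{\ell_0}|^2\le N\cdot\wow(O(k))$.
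\end{proof}

\paragraph{Convex constraints.} The theorem also holds if each player is confined to a closed convex set containing $0$, as in Blotto games. Replace $T$ by its projection onto the product of these sets, and use the residual $4L^2\E_{x\sim q}\|T(x,q)-x\|^2$, which again depends only on the marginals. Projection is nonexpansive and acts pointwise in a lift, so Lemma~\ref{lem:lift} is unchanged. Its construction keeps $h(z)\le2$, which gives $\|g\|\le\sqrt{2h(z)}+2\le4$. At $T(z,z)$, the quadratic function of $w$ in \eqref{eq:final} has value at least $\|T(z,z)-z\|^2$ and gradient of norm at most $\|g\|$. Hence $4\|T(z,z)-z\|^2\le4(12/k+4\delta+\delta^2)\le68/k<1/\kappa$.

\section{A Non-Elementary Lower Bound for Three Players}

Two players play Wald's game on a very long interval, whose points are revealed one query at a time. They could become nearly stationary by spreading their mass, because then no single better move receives a noticeable gradient. To prevent this, the two opponents of each player compete to name a long common prefix of that player's numbers. Their competition is Wald's game on an exponentially shorter interval, and we treat it in the same way.

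The reduction from numbers to prefix lengths comes from private algorithms for the interior point problem \cite{BNSV,KLMNS}. Revealing one coordinate per query is the zero-chain technique \cite{CDHS}. Notation in this section is independent of Section~4.

\subsection{A Finite Game}

Fix $r\ge2$ and put
\[
\gamma=2^{-7},\quad\beta_i=\gamma^{r+1-i},\quad\rho=\beta_1,\quad c_i=\gamma^{(r+1)i},\qquad M_r=2,\quad M_i=2^{M_{i+1}}-1 .
\]
Then $c_{i+1}\le\gamma\beta_ic_i$ and $M_1>\tw(r-1)$.

\emph{Registers.} A register is a non-root vertex $b$ of the complete binary tree of depth $r$. Its level is its depth, and $\bar b$ is its sibling. Players $1$ and $2$ own the two registers of level $1$. The two children of a register are owned by the two other players, one each.

\emph{Nodes.} Each register has its own set of nodes. At level $1$ these are the integers $0,\dots,M_1$, with $\val u=u$. At level $i\ge2$ they are the binary strings of length at most $M_i$, and $\val u$ is the length. Values at level $i-1$ are written with $M_i$ binary digits. The unique node of value $0$ in a register is its \emph{origin}.

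\emph{Payoffs.} For a node $u$ in a register $b$ of level $i$, put
\[
\Gamma(u,t)=-\Gamma(t,u)=
\begin{cases}
c_i\sgn(\val u-\val t),&t\in\bar b,\\
8c_i\,\mathbf 1[u\text{ is a prefix of }\val t],&i\ge2,\ t\text{ in the parent of }b.
\end{cases}
\]
All other entries are zero. Thus $|\Gamma|\le c_1$, and $\Gamma$ vanishes on pairs with the same owner.

\emph{Markers and rules.} For each register $b$ of level $i$ and each $0\le d\le M_i$ there is a \emph{marker} $(b,d)$. It belongs to the owner of the parent of $b$ if $i\ge2$, and to the owner of $\bar b$ if $i=1$. A \emph{rule} is a triple $(s,t,w)$ of a source marker $s=(b,d)$, a witness node $t$ and a target $w$, of one of two kinds.
\begin{itemize}
\item[(a)] The register $b$ has level $i\ge2$ and parent $p$, and $t\in p$. Let $u$ be the prefix of $\val t$ of length $\min(d+1,M_i)$, and let $u^-$ and $u^+$ be the least and greatest values extending $u$. The target is the node $u$ of $\bar b$, or the marker $(p,u^-)$, or the marker $(p,u^+)$.
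\item[(b)] The register $b$ has level $1$, $d<M_1$, and $t\in b$ satisfies $t\ge d$. The target is the node $d+1$ of $\bar b$.
\end{itemize}
Each pair $(s,t)$ has at most three targets. In every rule, $t$ and $w$ have different owners, and one of these two owners owns $s$. The \emph{seeds} are the origins and the markers of level $r$.

Let $q$ assign a probability distribution to each register, and put $U(u)=\sum_t\Gamma(u,t)q(t)$. Define \emph{lit} nodes and markers inductively. Seeds are lit. If $s$ is lit and $q\{t:(s,t,w)\text{ is a rule}\}\ge\rho$, then $w$ is lit.

\begin{Lemma}\label{lem:finite}
Suppose that for every register $b$ and every lit node $w\in b$,
\begin{equation}\label{eq:stable}
\sum_{u\in b}q(u)\big(U(w)-U(u)\big)_+\le\eta:=c_r\rho^2/8 .
\end{equation}
Then the node $M_1$ of some register of level $1$ has mass at least $\rho$.
\end{Lemma}
\begin{proof}
Call $d$ \emph{interior} for a register of level $i$ if both $\{\val\le d\}$ and $\{\val\ge d\}$ have mass at least $\beta_i$ in it. Consider siblings $b_1,b_2$ of level $i$. If $i\ge2$, let $p$ be their parent, and let $\mu(u)$ be the mass of the nodes of $p$ whose value extends the string $u$. For $u\in b_j$,
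\begin{equation}\label{eq:U}
U(u)=c_i\sum_{t\in\bar b_j}q(t)\sgn(\val u-\val t)+8c_i\mu(u)-Z(u),\qquad0\le Z(u)\le16c_{i+1}.
\end{equation}
Here $Z$ comes from the children of $b_j$, and the term with $\mu$ is absent if $i=1$.

\emph{Claim.} Let $d_j$ be interior for $b_j$. There is no pair of lit nodes $w_1\in b_1$, $w_2\in b_2$ with $\val w_1=d_2+1$, $\val w_2=d_1+1$ and, if $i\ge2$, $\mu(w_1),\mu(w_2)\ge1-2\gamma\beta_i$.

Suppose there is. Let $\alpha_j\ge\beta_i$ be the mass of $\{\val\le d_j\}$ in $b_j$. Sum $q(u)(U(w_j)-U(u))$ over $j=1,2$ and over $u\in b_j$ with $\val u\le\min(d_1,d_2)$. These moves increase values, so no sign in \eqref{eq:U} decreases. For each pair $u_1\in b_1$, $u_2\in b_2$ with $\val u_j\le d_j$, a member of smallest value is moved, and its sign against the other rises by at least $1$. Since $(\alpha_1+\alpha_2)\beta_i\le2\alpha_1\alpha_2$, the sum is at least
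\[
c_i\alpha_1\alpha_2-(\alpha_1+\alpha_2)(16\gamma\beta_ic_i+16c_{i+1})\ge(1-64\gamma)c_i\alpha_1\alpha_2\ge c_r\rho^2/2>2\eta .
\]
This contradicts \eqref{eq:stable} and proves the claim.

We now show, from level $r$ up to level $1$, that every register $b$ has a lit marker $(b,d)$ with $d$ interior. At level $r$ take a median. Suppose $d_1,d_2$ have this property for siblings $b_1,b_2$ of level $i\ge2$.

If $u\in b_j$ has $\mu(u)\le\frac12$, then moving from $u$ to the origin gains at least $4c_i-2c_i-16c_{i+1}\ge c_i$. By \eqref{eq:stable}, such nodes have mass at most $\eta/c_i<\beta_i$. So some string of length at least $d_j$ has $\mu>\frac12$, and so does its prefix of length $d_j$. Hence some string $v_j$ of length $\min(d_j+1,M_i)$ has $\mu(v_j)\ge\frac14$. Rule (a) lights the node $v_j$ of $\bar b_j$ and both markers $(p,v_j^\pm)$.

If $v_j$ has length $M_i$, it is a value of mass at least $\frac14$ in $p$, and so it is interior. If $\mu(v_j)<1-2\beta_{i-1}$, then mass at least $\beta_{i-1}$ lies below $v_j^-$ or above $v_j^+$, and that endpoint is interior for $p$. One of these cases holds for some $j$, since otherwise $w_1=v_2$ and $w_2=v_1$ contradict the claim. This completes the induction.

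At level $1$, if $d_1,d_2<M_1$, then rule (b) lights a pair of nodes forbidden by the claim. So some $d_j$ equals $M_1$, and this node has mass at least $\beta_1=\rho$.
\end{proof}

\subsection{A Smooth Game}

Let $\theta=2^{-Cr^2}$ for a large absolute constant $C$, and let $R^2=2^{r+5}$. The symbol $\Lambda$ denotes quantities bounded by $2^{O(r)}$, uniformly in $C$. We choose $C$ so that every expression $\Lambda\theta$ below is at most $\eta$. Markers of level $i$ have scale $a_v=\theta^{r+1-i}$ and nodes have scale $a_v=\theta^{r+1}$. Thus $a_w\le\theta a_s$ in every rule.

The action $x_j$ of player $j$ has one coordinate $x(v)$ for each node or marker $v$ that $j$ owns, and any number of further dummy coordinates. Fix a smooth nonincreasing $\sigma_0$ with $\sigma_0=1$ on $(-\infty,1]$, $\sigma_0=0$ on $[2,\infty)$ and $|\sigma_0'|\le2$. Fix a smooth nondecreasing $\chi:\R\to[0,4]$ with $\chi'=1$ on $[-1,1]$ and $\chi'=0$ outside $[-2,2]$. Put
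\begin{gather*}
\sigma(x_j)=\sigma_0(\|x_j\|^2/R^2),\qquad\varphi_v=(x(v)_+)^2,\qquad\chi_v=\chi(x(v)/a_v),\\
m_b=\sum_{u\in b}\varphi_u,\qquad\psi(m)=2\int_0^m\sigma_0\Big(1+\frac{y-1}\theta\Big)\,dy .
\end{gather*}
So $\psi'=2$ on $[0,1]$ and $\psi'=0$ on $[1+\theta,\infty)$. Let $H_{jk}=\theta\sum\varphi_s\varphi_t\chi_w$, summed over the rules whose target belongs to $j$ and whose witness belongs to $k$. The game is
\begin{align*}
h_j&=\|x_j\|^2-\sigma(x_j)\Big[\sum_{b\text{ of }j}\psi(m_b)+\theta\sum_{\text{seeds }w\text{ of }j}\chi_w\Big],\\
f_{jk}&=-\sigma(x_j)\sigma(x_k)\Big[\sum_{u\text{ of }j,\ t\text{ of }k}\Gamma(u,t)\varphi_u\varphi_t+H_{jk}-H_{kj}\Big].
\end{align*}
Clearly $f_{jk}=-f_{kj}$.

The parameters of this game do not depend on the number of coordinates. The map $x\mapsto(\varphi_v)$ into $\ell_1$ has norm at most $\|x\|^2$, and its derivative is $2$-Lipschitz and has norm at most $2\|x\|$. The map $x\mapsto(\chi_v)$ into $\ell_\infty$ is bounded by $4$, and its first two derivatives are $O(\theta^{-2r-2})$. The bracket in $f_{jk}$ is a sum of three multilinear forms of norm $O(1)$ in these maps. The bracket in $h_j$ has $\Lambda$ terms, and $|\psi''|\le4/\theta$. Since $\sigma$ vanishes outside the ball of radius $\sqrt2R$, the game lies in $\mathcal G(L_r,B_r)$ with
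\begin{equation}\label{eq:params}
L_r\le\Lambda\theta^{-2r-2},\qquad B_r\le\Lambda .
\end{equation}

For mixed strategies $\pi$ and a node $v$ of player $j$, let $\bar q(v)=\E_{\pi_j}[\sigma(x_j)\varphi_v]$. For each player these numbers sum to at most $2R^2$.

\begin{Lemma}\label{lem:smooth}
If $\pi$ is a $\theta^{r+3}$-SNP, then $\bar q(M_1)\ge\rho/2$ in some register of level $1$.
\end{Lemma}
\begin{proof}
Call an action of player $j$ \emph{good} if the gradient of its expected cost against $\pi_{-j}$ has norm at most $\theta^{r+2}$. By Markov's inequality, $\pi_j$ gives good actions probability at least $1-\theta^2$.

Put $\bar U(u)=\sum_t\Gamma(u,t)\bar q(t)$, so that $|\bar U|\le4R^2c_1\le1/100$. The negative of the expected cost of an action $x$ is $-\|x\|^2+\sigma(x)\Psi(x)$, where
\[
\Psi=\sum_b\psi(m_b)+\sum_u\bar U(u)\varphi_u+(\text{seed and rule terms}).
\]
For $\|x\|^2\le2R^2$ the last group is at most $\Lambda\theta$ in absolute value, and
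\begin{equation}\label{eq:partial}
\partial_v\Psi=2x(v)_+(g_v+e_v)+k_v,\qquad|e_v|\le\Lambda\theta,\qquad k_v\ge0,\qquad\sum_v|x(v)|k_v\le\Lambda\theta .
\end{equation}
Here $g_v=\psi'(m_b)+\bar U(v)$ for a node $v\in b$, and $g_v=0$ for a marker. The term $e_v$ collects the occurrences of $v$ as a source or witness, and $k_v$ collects those as a seed or target. The bounds hold because each pair $(s,t)$ has at most three targets, $\sum_v\varphi_v\le2R^2$ for each player wherever its cutoff is nonzero, and $y\chi'(y)$ is bounded.

\emph{Step 1: good actions have $\|x\|<R$.} For $R^2\le\|x\|^2\le2R^2$ we have $\Psi\ge-\|x\|^2/100-\Lambda\theta$ and $-8\le\langle x,\nabla\sigma\rangle\le0$. There are fewer than $2^{r+1}$ registers and $2m\psi'(m)\le8$, so $\langle x,\nabla\Psi\rangle\le R^2/2+\|x\|^2/50+\Lambda\theta$. Hence
\[
\big\langle x,\nabla(-\|x\|^2+\sigma\Psi)\big\rangle\le-2\|x\|^2+\|x\|^2/10+R^2/2+\Lambda\theta\le-\|x\|^2,
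\]
and $x$ is not good. For larger $x$ the gradient is $-2x$. Therefore, at a good action, the vector with entries
\[
\Delta_v=-2x(v)+2x(v)_+(g_v+e_v)+k_v
\]
has norm at most $\theta^{r+2}$. In particular $|\Delta_v|\le\theta a_v$.

\emph{Step 2: a criterion for positivity.} Call $v$ \emph{active} if $x(v)>a_v$ at every good action of its owner. If $x(v)<-a_v$, then $\Delta_v\ge2a_v$. If $|x(v)|\le a_v$, then $\Delta_v\ge k_v-3a_v$, because $g_v+e_v\ge-\frac12$. So $v$ is active provided that $k_v\ge4a_v$ at every good action with $|x(v)|\le a_v$. For a seed, $k_v\ge\theta/a_v\ge1$ at such an action. Hence seeds are active.

\emph{Step 3: good actions have $1<m_b<1+\theta$.} If $m_b\le1$, the origin $v$ of $b$ has $g_v+e_v\ge\frac32$, so $\Delta_v\ge x(v)>a_v$. If $m_b\ge1+\theta$, then $\sum_{u\in b}x(u)_+\Delta_u\le-m_b$ by \eqref{eq:partial}, so $\|\Delta\|\ge1$. Both are impossible. Consequently the total of $\bar q$ on each register is within $\Lambda\theta$ of $1$. Let $q$ be its normalization on each register. Then $|U-\bar U|\le\Lambda\theta$.

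\emph{Step 4: everything lit by $q$ is active.} Suppose $s$ is active and the witnesses for $(s,w)$ have $q$-mass at least $\rho$. Actions that are not good contribute at most $2R^2\theta^2$ to their $\bar q$-mass, so good actions contribute at least $\rho/2$. When the owners of $w$ and of the witnesses both play good actions, $\varphi_s\ge a_s^2$, since one of them owns $s$. At a good action with $|x(w)|\le a_w$, we therefore have
\[
k_w\ge\frac\theta{a_w}\,a_s^2\,\frac\rho2\ge\frac{\rho\,a_w}{2\theta}\ge4a_w .
\]
So $w$ is active by Step~2.

\emph{Step 5: $q$ satisfies \eqref{eq:stable}.} Let $w\in b$ be lit. Take a good action and put $\lambda=1-\psi'(m_b)$. From $x(w)>a_w$, $k_w\ge0$ and $\Delta_w\le\theta a_w$ we get $U(w)-\lambda\le\Lambda\theta$. Let $J=\{u\in b:U(u)<U(w)\}$. Summing $x(u)_+\Delta_u$ over $J$ gives
\[
2\sum_{u\in J}\varphi_u\big(\lambda-\bar U(u)-e_u\big)=\sum_{u\in J}x(u)_+(k_u-\Delta_u)\le\Lambda\theta .
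\]
Together these yield $\sum_{u\in b}\varphi_u(U(w)-U(u))_+\le\Lambda\theta$. Multiply by $\sigma$ and average over the owner's strategy. Actions that are not good add at most $\Lambda\theta^2$, so \eqref{eq:stable} follows. Lemma~\ref{lem:finite} now gives $q(M_1)\ge\rho$, and hence $\bar q(M_1)\ge\rho/2$.
\end{proof}

\subsection{Query Complexity}

It remains to hide the nodes of level $1$.

\begin{Theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ such that the following holds whenever $\kappa=LB/\varepsilon^2\ge\kappa_0$. In sufficiently large dimension there is a distribution on three-player games in $\mathcal G(L,B)$ on which every randomized algorithm making at most
\[
\tw\big(\lfloor c\,(\log\kappa)^{1/3}\rfloor\big)
\]
queries outputs an $\varepsilon$-SNP with probability at most $1/10$. The output may be any profile of mixed strategies.
\end{Theorem}
\begin{proof}
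Place the level-$1$ nodes of players $1$ and $2$ among $n$ coordinates each, by independent uniformly random injections. The unused coordinates are dummies.

In the costs, replace every $\varphi_v$ by $((x(v)-\tau)_+)^2$ for some $\tau>0$. The bounds \eqref{eq:params} are unaffected. As $\tau\to0$, the gradients converge uniformly to the original ones. The convergence is also uniform in $n$, because dummy coordinates enter only through $\|x_j\|$. Fix $\tau$, independent of $n$, so that every $\frac12\theta^{r+3}$-SNP of the modified game is a $\theta^{r+3}$-SNP of the original game. We keep the original definition of $\bar q$.

Let $\mathsf G_k$ be the modified game with $\varphi_v$ set to zero for all level-$1$ nodes of value at least $k$. By the form of rule (b), $\mathsf G_k$ depends only on the positions of the level-$1$ nodes of value at most $k$.

Consider an algorithm making $Q<M_1$ queries, and fix its random seed. In an auxiliary run, answer its $k$-th query according to $\mathsf G_k$. Then the $k$-th query depends only on the positions of the values below $k$. Given these, each remaining node is uniformly distributed over at least $n-M_1$ coordinates.

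The answer to the $k$-th query is correct unless some player has $\|x_j\|^2\le2R^2$ and $x(v)\ge\tau$ at one of its level-$1$ nodes of value at least $k$. Such an $x_j$ has at most $2R^2/\tau^2$ coordinates that are at least $\tau$. So the auxiliary run differs from the true run with probability at most
\[
\frac{4Q(M_1+1)R^2}{\tau^2(n-M_1)} .
\]
The output of the auxiliary run depends only on the positions of the values at most $Q<M_1$. Hence $\E\,\bar q(M_1)\le2R^2/(n-M_1)$ in each register of level $1$. By Lemma~\ref{lem:smooth} and Markov's inequality, this output is a $\frac12\theta^{r+3}$-SNP with probability at most $8R^2/(\rho(n-M_1))$. For large $n$ the two probabilities sum to at most $1/10$.

By \eqref{eq:params}, the ratio $L_rB_r/(\frac12\theta^{r+3})^2$ is at most $2^{C'r^3}$ for an absolute constant $C'$. Choose $r=\lfloor((\log_2\kappa)/C')^{1/3}\rfloor$, and rescale actions and costs so that $L_r,B_r$ become $L,B$. The accuracy $\frac12\theta^{r+3}$ then becomes at least $\varepsilon$. Since $M_1>\tw(r-1)$, the theorem follows.
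\end{proof}

\end{document}
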